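# Mean-Variance Portfolio Selection over Rolling Windows with Regime Switching

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study a fund that must offer the same mean-variance trade-off to every investor who holds it for $h$ periods, whatever the entry date. There is a riskless asset, and positions are unconstrained. The return parameters follow an observed, finite, irreducible and aperiodic Markov chain, independent of an i.i.d. noise. We prove that the best Sharpe ratio $S_h$ of the discounted $h$-period gain grows linearly in $h$. The main result is the sharp bound $\limsup S_h/h\le\kappa$, where

$$\frac4\pi\int_0^\kappa \frac{\arctan x}{x}\,dx=E\log(1+s^2)$$

and $s$ is the maximal one-period Sharpe ratio in a stationary regime. Equality holds when $s$ is constant. For every such chain, an explicit policy is asymptotically within a factor $\sqrt2$ of optimal. When $s$ is constant, or the regimes are independent over time, we solve the problem exactly for each $h$.

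## 1. INTRODUCTION

The multi-period version of the problem of Markowitz [1952] was solved by Li and Ng [2000], and with regime switching by Çakmak and Özekici [2006]. In a market with one regime and one-period Sharpe ratio $s$, the optimal policy attains the Sharpe ratio $\sqrt{(1+s^2)^h-1}$ over $h$ periods. A fixed position attains at most $s\sqrt h$, as does the time-consistent policy of Basak and Chabakauri [2010].

To control risk before the final date, Zhu et al. [2004] introduced Chebyshev constraints at intermediate dates. Costa and Araujo [2008] solved the resulting generalized mean-variance problem with regime switching, and Cui et al. [2014] gave a mean-field treatment. These criteria compare wealth with levels fixed at date $0$. They do not protect an investor who enters later. Sharing risk among overlapping cohorts has been studied with expected utility (Gollier [2008]). We ask how much of the dynamic mean-variance advantage can be given to all cohorts at once.

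We show, for the market of Section 2, that the answer is linear growth in $h$. Our main result, Theorem 3, bounds the slope by a function $\kappa$ of the stationary average $\bar c$ of $\log(1+s^2)$, with $\kappa(\bar c)=\frac\pi4\bar c+O(\bar c^3)$. The bound is attained when $s$ is constant. So, for long windows, no way of timing the regimes beats the constant market with the same $\bar c$. This conclusion is false for periodic chains. Theorem 2 gives the exact optimum for each $h$ when investment opportunities are unpredictable, in the sense of condition (8) below. To our knowledge, the rolling problem has not been solved before, even with one regime.

Three ingredients come from elsewhere. Inequality (2) is a form of the bound on return predictability in Ross [2005]. The integral equation and the filter of Section 4.1 have the same form as those of Ohno et al. [2016, Theorems 1 and 2] for linear quantizers with error feedback; see also Derpich et al. [2008]. In that part, what we add is the portfolio problem and a converse covering all nonlinear, time-varying strategies. Finally, using determinants to limit variance reduction is an idea from data-rate theorems (Nair and Evans [2004]).

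Section 2 sets out the model. Section 3 solves an auxiliary tracking problem. Section 4 contains the main results, and Section 5 concludes.

## 2. DEFINITIONS AND THE FINANCIAL MODEL

A prime denotes transposition, and $\langle f\rangle=\frac1{2\pi}\int_{-\pi}^{\pi}f(\omega)\,d\omega$. Polynomials inside $\langle\cdot\rangle$ are evaluated at $e^{i\omega}$.

The regime $\theta(t)$ is a finite, irreducible, aperiodic Markov chain with transition matrix $P=[p_{ij}]$ and stationary law $(\alpha_i)$. We write $\mathcal E_i(z)=\sum_jp_{ij}z_j$. The vectors $W(t)$ are i.i.d., with mean zero and identity covariance, and independent of the chain. Let $\mathcal F_t$ be generated by $\theta(0),\dots,\theta(t)$ and $W(0),\dots,W(t-1)$.

Wealth is measured in units of the riskless asset. A strategy is a sequence of square integrable, $\mathcal F_t$-measurable risky positions $u(t)$, and

$$V(t+1)=V(t)+D_t,\qquad D_t=\big(\bar B_{\theta(t)}+\widetilde B_{\theta(t)}W(t)\big)'u(t).\tag{1}$$

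Only increments matter, so we take $V(0)=0$. We assume that $\widetilde B_i\widetilde B_i'>0$ for all $i$ and that some $\bar B_i\ne0$. Set

$$\phi_i=\bar B_i\bar B_i'+\widetilde B_i\widetilde B_i',\qquad s_i^2=\bar B_i'(\widetilde B_i\widetilde B_i')^{-1}\bar B_i,\qquad \beta_i=\bar B_i'\phi_i^{-1}\bar B_i=\frac{s_i^2}{1+s_i^2},$$

$$c_i=\log(1+s_i^2)=-\log(1-\beta_i),\qquad \bar c=\sum_i\alpha_ic_i .$$

By the Cauchy–Schwarz inequality, $E(D_t|\mathcal F_t)^2\le\beta_{\theta(t)}E(D_t^2|\mathcal F_t)$. Hence, for square integrable $\mathcal F_t$-measurable $L$,

$$E\big((D_t-L)^2\,|\,\mathcal F_t\big)\ge(1-\beta_{\theta(t)})\max\{L^2,\;E(D_t^2|\mathcal F_t)\}.\tag{2}$$

The position $u(t)=\phi_{\theta(t)}^{-1}\bar B_{\theta(t)}L$ gives

$$E(D_t|\mathcal F_t)=\beta_{\theta(t)}L,\qquad E(D_t^2|\mathcal F_t)=\beta_{\theta(t)}L^2.\tag{3}$$

### 2.1 The Rolling Model

The cohort entering at $t$ gains $G_t=V(t+h)-V(t)$. Since (1) is linear, we may normalize the expected gain to one unit per period. The rolling mean-variance problem is

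$$v_h=\inf\Big\{\limsup_{t\to\infty}Var(G_t)\;:\;\lim_{t\to\infty}E(G_t)=h\Big\},\qquad S_h=\frac h{\sqrt{v_h}}.$$

For $c>0$, let $\kappa(c)$ be the positive root of

$$\big\langle 2\operatorname{arsinh}(\kappa|\sin(\omega/2)|)\big\rangle=\frac4\pi\int_0^\kappa\frac{\arctan x}{x}\,dx=c.\tag{4}$$

The first two expressions agree because they vanish at $\kappa=0$ and have the same derivative.

### 2.2 Bankruptcy Control with a Moving Floor

Replacing the fixed floor of the generalized mean-variance model by the wealth at entry gives the constraints

$$Var(G_t)\le\varrho\,E(G_t)^2.\tag{5}$$

When $E(G_t)>0$, they bound the probability of a loss by $\varrho$. They impose no normalization, so the stakes may grow or shrink without limit.

## 3. OPTIMAL CONTROL POLICY FOR THE AUXILIARY PROBLEM

The auxiliary problem is to keep $Y_t=V(t)-t$ small in mean square. It is a steady-state version of the auxiliary problem of Costa and Araujo [2008].

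The matrix $diag(1-\beta_i)P$ has spectral radius less than one. Hence the equations

$$K_i=1+(1-\beta_i)\mathcal E_i(K),\qquad Z_i=(1-\beta_i)\mathcal E_i(K+Z)$$

have unique solutions, and $K_i\ge1$. Define

$$q_i=\frac{(1-\beta_i)\mathcal E_i(K+Z)^2-\mathcal E_i(Z)^2}{\mathcal E_i(K)},\qquad Q=\sum_i\alpha_iq_i,$$

and let $J_i(y)=K_iy^2-2Z_iy$ and $z_i=\mathcal E_i(Z)/\mathcal E_i(K)$. Consider the policy

$$u(t)=\phi_{\theta(t)}^{-1}\bar B_{\theta(t)}\big(1+z_{\theta(t)}-Y_t\big).\tag{6}$$

**Theorem 1.** Every square integrable adapted process with $Y_{t+1}=Y_t-1+D_t$ satisfies

$$Y_t^2+E\big(J_{\theta(t+1)}(Y_{t+1})\,|\,\mathcal F_t\big)\ge J_{\theta(t)}(Y_t)+q_{\theta(t)}.\tag{7}$$

Under (6) we have $E(Y_t^2)\to Q$, $E(G_t)\to h$, and

$$\limsup_{h\to\infty}\,\limsup_{t\to\infty}Var(G_t)\le2Q.$$

**Proof.** If $\theta(t)=i$, the conditional expectation in (7) equals

$$\mathcal E_i(K)\big[E\big((Y_t-1-z_i+D_t)^2|\mathcal F_t\big)-z_i^2\big].$$

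By (2) this is at least $\mathcal E_i(K)[(1-\beta_i)(Y_t-1-z_i)^2-z_i^2]$. By (3), equality holds under (6). Expanding the square gives (7).

Under (6), for $k=1,2$,

$$E(Y_{t+1}^k|\mathcal F_t)=(1-\beta_{\theta(t)})(Y_t-1)^k+\beta_{\theta(t)}z_{\theta(t)}^k.$$

So the vectors with entries $E(Y_t^k1_{\{\theta(t)=i\}})$ obey stable linear recursions with convergent inputs. They converge to limits that do not depend on the initial state. Equality in (7) gives $E(Y_t^2)\to Q$. Also $E(Y_t)$ has a limit $\mu$, so $E(G_t)\to h$.

The same recursion, started at date $t$, gives $|E(Y_{t+h}|\mathcal F_t)-\mu|\le\delta_h(1+|Y_t|)$ with $\delta_h\to0$. Therefore

$$\limsup_tVar(G_t)\le\limsup_tE(Y_{t+h}-Y_t)^2\le2Q-2\mu^2+O(\delta_h).\qquad■$$

## 4. SOLUTION OF THE ROLLING MEAN-VARIANCE PROBLEM

### 4.1 Unpredictable opportunities

In this subsection only, we assume that

$$\mathcal E_i\big((\beta_j)_j\big)=\beta\quad\text{for all }i,\tag{8}$$

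and we put $s^2=\beta/(1-\beta)$. This holds if all the $s_i$ are equal, or if the regimes are independent over time.

Let $\mathcal F_t^-$ be generated by $\theta(k),W(k)$ for $k<t$. For $t\ge1$, Cauchy–Schwarz and (8) give $E(D_t|\mathcal F_t^-)^2\le\beta E(D_t^2|\mathcal F_t^-)$. Consequently

$$(1+s^2)E(D_t-L)^2\ge E(D_t^2)\quad\text{for all }\mathcal F_t^-\text{-measurable }L.\tag{9}$$

For $r>0$ put $a_r(z)=\sum_{k=0}^{h-1}r^kz^k$. Let $S$ be the positive root of

$$\Big\langle\log\Big(1+S^2\frac{\sin^2(h\omega/2)}{h^2\sin^2(\omega/2)}\Big)\Big\rangle=\log(1+s^2).\tag{10}$$

The fraction in (10) is $|a_1|^2/h^2\le1$, so $S\ge s$.

Let $H_r>0$ solve $\langle\log(1+H_r|a_r|^2)\rangle=\log(1+s^2)$, so that $H_1=S^2/h^2$. By the Fejér–Riesz theorem and Jensen's formula, on the unit circle

$$1+H_r|a_r|^2=(1+s^2)|\chi_r|^2.\tag{11}$$

Here $\chi_r$ is a real polynomial of degree $h-1$, with $\chi_r(0)=1$ and no zeros in the closed unit disc.

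**Proposition 1.** For all $r>0$ and $\omega$, we have $|a_r(e^{i\omega})|/a_r(1)\ge|a_1(e^{i\omega})|/h$. In particular, $H_ra_r(1)^2\le S^2$.

**Proof.** Write $r=e^{2x}$ and $\omega=2\psi$ with $|\psi|\le\pi/2$. We may assume $h\ge2$, $x\ne0$ and $\sin h\psi\neq0$. The square of the left side is

$$\frac{1+\sin^2h\psi/\sinh^2hx}{1+\sin^2\psi/\sinh^2x}.$$

The claim is thus equivalent to $f(\psi)\ge f(ix)$, where

$$f(z)=\frac1{\sin^2hz}-\frac1{h^2\sin^2z}=\frac1{h^2}\sum_{k=1}^{h-1}\frac1{\sin^2(z+k\pi/h)}.$$

Since $|\sin(ix+k\pi/h)|\ge\sin(k\pi/h)$, we have $f(ix)\le f(0)=(1-h^{-2})/3$. On $(-\pi/h,\pi/h)$ the function $f$ is even and convex, so $f(\psi)\ge f(0)$ there. For the remaining $\psi$ we have $h|\sin\psi|\ge2$, so $f(\psi)\ge3/4$. ■

**Proposition 2.** Suppose that $D_t=0$ outside a finite set of dates $t\ge1$. Define $G_t=D_t+\dots+D_{t+h-1}$ for all integers $t$. Then, for every $r>0$,

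$$\sum_tr^{2t}E(G_t)^2\le S^2\sum_tr^{2t}Var(G_t).$$

**Proof.** The variables $x_t=r^tD_t$ are the gains of a strategy, and convolution gives $(a_r*x)_t=r^tG_{t-h+1}$. Put $x^\circ=x-Ex$. By (11), Parseval's identity and (9),

$$\sum_tVar(x_t)+H_r\sum_tVar\big((a_r*x)_t\big)=(1+s^2)\sum_tE\big((\chi_r*x^\circ)_t^2\big)\ge\sum_tE(x_t^2).$$

Hence $\sum E(x_t)^2\le H_r\sum Var((a_r*x)_t)$. Young's inequality gives $\sum E((a_r*x)_t)^2\le a_r(1)^2\sum E(x_t)^2$. Now apply Proposition 1. ■

Write $\chi_1(z)=1+\sum_{k=1}^{h-1}\chi_{1k}z^k$. Set $u(0)=0$ and, for $t\ge1$,

$$u(t)=\frac{x_t}{\beta}\,\phi_{\theta(t)}^{-1}\bar B_{\theta(t)},\qquad x_t=1-\sum_{k=1}^{\min(h,t)-1}\chi_{1k}(D_{t-k}-1).\tag{12}$$

**Theorem 2.** Assume (8).

1. Policy (12) gives $E(G_t)=h$ and $Var(G_t)\le h^2/S^2$ for every $t\ge1$.
2. If $0<\varrho<1/S^2$, every strategy that satisfies (5) for all large $t$ has $D_t=0$ for all large $t$.
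3. We have $S_h=S$, and $S_h/h\to\kappa(\log(1+s^2))$ as $h\to\infty$.

**Proof.** *Part 1.* By (3) and (8), $E(D_t|\mathcal F_t^-)=x_t$ and $Var(D_t|\mathcal F_t^-)=x_t^2/s^2$. So the variables $\varepsilon_t=D_t-x_t$ are martingale differences. Write $1/\chi_1=\sum_{k\ge0}g_kz^k$, and set $\varepsilon_t=0$ for $t\le0$. Then

$$D_t=1+\sum_{k\ge0}g_k\varepsilon_{t-k},\qquad s^2E(\varepsilon_t^2)=1+\sum_{k\ge1}g_k^2E(\varepsilon_{t-k}^2).$$

In particular $E(G_t)=h$.

Let $\zeta=H_1\langle|a_1|^2/|\chi_1|^2\rangle>0$. Dividing (11) by $|\chi_1|^2$ and averaging gives $\sum_{k\ge1}g_k^2=s^2-\zeta$. By induction, $E(\varepsilon_t^2)\le1/\zeta$. Therefore

$$Var(G_t)\le\zeta^{-1}\langle|a_1|^2/|\chi_1|^2\rangle=1/H_1.$$

*Part 2.* Put $d_t=E(D_t^2)$, and suppose that $d_t>0$ infinitely often. All dates below are large. Let $r_0$ be the radius of convergence of $\sum r^{2t}d_t$.

We first show that $0<r_0<\infty$. Write $G_t=D_k+R$, where $k$ is any date in the window, and let $\sigma_k^2=Var(D_k)$. By (9), $|ED_k|\le s\sigma_k$. Hence (5) gives

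$$\sigma_k-\|R\|_2\le\sqrt\varrho\,\big(s\sigma_k+\|R\|_2\big).$$

Since $s\sqrt\varrho<1$, the term $d_k$ is at most a constant times the sum of the other terms $d_l$ in the window. Taking $k$ last in the window shows that $d_t$ grows at most exponentially. Taking $k$ first shows that each positive term is followed by one that is at least a fixed fraction of it. Thus $0<r_0<\infty$.

Now apply Proposition 2 to the strategy restricted to the dates in $[a,b]$. For windows inside $[a,b]$, (5) and (9) give

$$E(G_t)^2-S^2Var(G_t)\ge(\varrho^{-1}-S^2)\,\frac{d_{t+h-1}}{1+s^2}.$$

The other windows involve only the first $h$ or the last $h$ dates of $[a,b]$. Hence

$$\sum_{k=a}^br^{2k}d_k\le C\Big(\sum_{k=a}^{a+h-1}r^{2k}d_k+\sum_{k=b-h+1}^{b}r^{2k}d_k\Big),$$

with one constant $C>1$ for all $a$, $b$ and $r\in[r_0/2,r_0]$.

Let $b\to\infty$ with $r<r_0$, and then let $r\uparrow r_0$. The tails $T_a=\sum_{k\ge a}r_0^{2k}d_k$ are finite and satisfy $T_a\le C(T_a-T_{a+h})$. They therefore decay geometrically, which contradicts the definition of $r_0$.

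*Part 3.* Parts 1 and 2 give $S_h=S$. For fixed $x>0$, the average

$$\big\langle\log\big(1+x^2\sin^2(h\omega/2)/\sin^2(\omega/2)\big)\big\rangle$$

converges to the double average in which $h\omega$ is replaced by an independent angle. This follows from uniform continuity away from $\omega=0$ and domination by the integrable function $\log(1+x^2/\sin^2(\omega/2))$. Since $\langle\log(1+b^2/\sin^2(\omega/2))\rangle=2\operatorname{arsinh}b$ for $b\ge0$, the limit is the left side of (4) at $\kappa=x$. All these functions increase strictly in $x$, so the roots converge. ■

Theorem 2 gives the following algorithm. Step i): Solve the scalar equation (10). Step ii): Compute the factor $\chi_1$ in (11). Step iii): Apply (12). It also shows that (5) can be maintained forever, with positive expected gains, if and only if $\varrho\ge1/S^2$.

### 4.2 General regime switching

We now drop (8) and put $v_*=\liminf_hv_h$, which is finite by Theorem 1. The argument has three steps:

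- Stretches of the market lying $h$ periods apart are nearly independent.
- Independence lets us give each stretch a different random target.
- A determinant inequality bounds the cost of following those targets.

Fix $n\ge2$ and $\tau\ge1$. The *block model* consists of independent copies $\mathcal S_1,\dots,\mathcal S_n$ of

$$(\theta(0),W(0),\dots,W(\tau-1),\theta(\tau)),\qquad\theta(0)\sim\alpha.$$

Let $\mathcal F_{j,t}$ be generated by $\mathcal S_1,\dots,\mathcal S_{j-1}$ and the history of copy $j$ up to $\theta_j(t)$. A *block strategy* consists of square integrable variables $X_j(0)$ and $u_j(t)$, measurable for $\mathcal F_{j,0}$ and $\mathcal F_{j,t}$ respectively. Its wealth is $X_j(t+1)=X_j(t)+D_j(t)$, where $D_j(t)$ is given by (1) in copy $j$.

**Proposition 3.** For every $\varepsilon>0$ there is a block strategy such that, for all $j$ and $t$,

$$ED_j(t)=1,\qquad Var\big(X_{j+1}(t)-X_j(t)\big)\le v_*+\varepsilon .$$

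**Proof.** Let $h\to\infty$ along a sequence with $v_h\to v_*$. For each $h$ take a feasible strategy within $1/h$ of $v_h$. Then $EV(t)/t\to1$. By (2),

$$Var(G_{t-h+1})\ge(1-\max_i\beta_i)\,E(D_t^2),$$

so $\limsup_tE(D_t^2)$ is bounded uniformly in $h$.

Let $U$ be uniform on $\{1,\dots,N\}$ and independent of the market. Let $\mathcal S_j$ be the market data from date $U+jh$ to date $U+jh+\tau$, and let $\mathcal S=(\mathcal S_1,\dots,\mathcal S_n)$. Define

$$X_j(t)=E\big(V(U+jh+t)-jh\,|\,\mathcal S\big),\qquad u_j(t)=E\big(u(U+jh+t)\,|\,\mathcal S\big).$$

Given $\mathcal F_{j,t}$, the rest of $\mathcal S$ is independent of $U$ and of the history up to date $U+jh+t$. This follows from the Markov property and time homogeneity. Hence these variables are $\mathcal F_{j,t}$-measurable, and they satisfy the wealth recursion.

Choose $N=N(h)$ large. Averaging over $U$ and using Jensen's inequality gives

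$$E\big(X_{j+1}(t)-X_j(t)\big)^2\le v_*+o(1),\qquad ED_j(t)=1+o(1),\qquad E\big(D_j(t)^2\big)=O(1).$$

The density of the law of $\mathcal S$ with respect to the block model is

$$\frac{\Pr(\theta(U+h)=i)}{\alpha_i}\bigg|_{i=\theta_1(0)}\;\prod_{j<n}\frac{P^{h-\tau}\big(\theta_j(\tau),\theta_{j+1}(0)\big)}{\alpha_{\theta_{j+1}(0)}}.$$

By aperiodicity it tends to $1$ uniformly. So the three estimates remain true in the block model. Finally, add to each $u_j(t)$ a deterministic multiple $o(1)$ of $\phi_{\theta_j(t)}^{-1}\bar B_{\theta_j(t)}$ to make $ED_j(t)=1$. This changes each $X_j(t)$ by $o(1)$ in $L^2$. ■

Define a continuous function $\Phi$ on $[0,\infty)$ by

$$\Phi(y)=2\operatorname{artanh}\lambda+\lambda,\qquad y=\frac{4\lambda^3}{1-\lambda^2},\quad0\le\lambda<1.$$

**Proposition 4.** Let $y>0$, with $\lambda$ as above. Put

$$\rho=\frac1{1-\lambda^2},\qquad\gamma=2\rho\lambda^2,\qquad z=\frac{2+\lambda-\lambda^2}{2\lambda}.$$

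For every unit vector $w$, vector $a$ and symmetric matrix $0<\Lambda\le I$,

$$-w'(\log\Lambda)w+y\,a'\Lambda a\ge\Phi(y)+\gamma|w+\Lambda a-zw|^2-\gamma|a-zw|^2.\tag{13}$$

Moreover, $\gamma(1-z)^2\le2$.

**Proof.** Write $\Phi(y)$ as $\Phi(y)|w|^2$ and diagonalize $\Lambda$. The inequality becomes a sum of quadratic forms in the coordinate pairs $(w_i,a_i)$. By homogeneity and continuity it suffices to treat the scalar case with $w=1$.

Substitute

$$\Lambda=\frac{1-x}{1+x},\qquad a=\frac{(1+x)(1+\zeta)}{2\lambda},\qquad\delta=x-\lambda,$$

where $0\le x<1$. The left side of (13) minus the right side is

$$2(\operatorname{artanh}x-\operatorname{artanh}\lambda)-\lambda+\rho\lambda(1-x^2)(1+\zeta)^2+2\rho(\delta+x\zeta)(\zeta-1+\lambda^2).$$

Collecting powers of $\zeta$, this equals

$$R-2\rho\lambda x\delta\,\zeta+\rho\big(\lambda(1-x^2)+2x\big)\zeta^2,\tag{14}$$

where $R=2(\operatorname{artanh}x-\operatorname{artanh}\lambda-\rho\delta)-\rho\lambda\delta^2$.

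For odd $k\ge3$,

$$\frac{x^k-\lambda^k-k\lambda^{k-1}\delta}{k}=\frac{\delta^2}k\sum_{i=0}^{k-2}(k-1-i)\lambda^{k-2-i}x^i\ge\delta^2\lambda^{k-3}\,\frac{2\lambda+x}3 .$$

Summing over $k$ gives $R\ge\rho\delta^2(\lambda+2x)/3$. So (14) is at least

$$\rho x\big(\tfrac23\delta^2-2\lambda\delta\zeta+2\zeta^2\big),$$

which is nonnegative because $\lambda^2<4/3$. Finally, $\gamma(1-z)^2=(4-3\lambda^2-\lambda^3)/(2+2\lambda)\le2$. ■

**Proposition 5.** Let $\nabla$ be an $l\times n$ matrix, with $n\ge1$. Let $m\in\mathbb R^n$ be a centered random vector with covariance $\Gamma$. Let $D_j(t)$, for $1\le j\le n$ and $0\le t<\tau$, be square integrable variables revealed in some order, along a filtration in which $m$ is known at the start. Suppose that, for constants $c_j(t)\ge0$,

$$Var\big(D_j(t)\,|\,\text{past}\big)\ge e^{-c_j(t)}E\big(D_j(t)^2\,|\,\text{past}\big).$$

If $\xi(t+1)=\xi(t)+\nabla(D(t)-m)$, then

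$$\sum_{t=0}^\tau E|\xi(t)|^2+\sum_{j,t}c_j(t)\ge\tau\operatorname{tr}\Phi(\nabla\Gamma\nabla')-l\big(2+\log(\tau+1)\big).$$

**Proof.** Let $T$ be the $\tau\times\tau$ tridiagonal matrix with $2$ on the diagonal and $-1$ next to it. Then $\det T=\tau+1$. Stack the vectors $D(t)$ into $D$, and put $\bar m=\mathbf 1\otimes m$ and $\mathcal A=T^{-1}\otimes\nabla'\nabla$. Minimizing over $\xi(0)$ gives

$$\sum_t|\xi(t)|^2\ge(D-\bar m)'\mathcal A(D-\bar m).$$

Let $F$ be the expectation of the right side, and let $C=\sum c_j(t)$.

*A determinant bound.* Put $\mu=E(D|m)$ and $\Sigma=E(D-\mu)(D-\mu)'$. Let $H$ be the diagonal matrix with entries $E(D_j(t)^2)$. We may assume $H>0$. Otherwise add small independent noises, which preserves the hypothesis, and pass to the limit.

The determinant of $\Sigma$ is the product of the successive residual variances in the linear regression of each entry of $D-\mu$ on the earlier ones. Each is at least $e^{-c_j(t)}E(D_j(t)^2)$. Thus $\log\det(H^{-1}\Sigma)\ge-C$.

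Since $\operatorname{tr}(H^{-1}\Sigma)+E(\mu'H^{-1}\mu)=n\tau$, we have

$$F+n\tau=\operatorname{tr}\big((\mathcal A+H^{-1})\Sigma\big)+E\big[(\mu-\bar m)'\mathcal A(\mu-\bar m)+\mu'H^{-1}\mu\big].$$

Applying $x\ge1+\log x$ to eigenvalues shows that the trace is at least $n\tau+\log\det(I+H\mathcal A)-C$. Minimize the bracket over $\mu$ and use the matrix inversion lemma. This gives

$$F+C\ge\log\det\mathcal T-l\log(\tau+1)+E\big[(\mathbf 1\otimes\nabla m)'\mathcal T^{-1}(\mathbf 1\otimes\nabla m)\big],\tag{15}$$

where

$$\mathcal T=T\otimes I+(I\otimes\nabla)H(I\otimes\nabla').$$

*Factorization in time.* The matrix $\mathcal T$ is block tridiagonal. Its off-diagonal blocks are $-I$, and its diagonal blocks satisfy $\mathcal T_t\ge2I$. Set $\Lambda_{-1}=0$ and $\Lambda_t=(\mathcal T_t-\Lambda_{t-1})^{-1}$. By induction, $0<\Lambda_t\le I$ for $t\ge0$. Block Gaussian elimination gives

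$$\log\det\mathcal T=-\sum_{t=0}^{\tau-1}\operatorname{tr}\log\Lambda_t,\qquad(\mathbf 1\otimes w)'\mathcal T^{-1}(\mathbf 1\otimes w)=\sum_{t=0}^{\tau-1}\eta_t'\Lambda_t\eta_t,$$

where $\eta_0=w$ and $\eta_{t+1}=w+\Lambda_t\eta_t$.

Let $w$ run through an orthonormal eigenbasis of $\nabla\Gamma\nabla'$, with eigenvalues $y$. Each $w$ contributes

$$\sum_t\big[-w'(\log\Lambda_t)w+y\,\eta_t'\Lambda_t\eta_t\big]$$

to the first and last terms on the right of (15). Apply (13) with $a=\eta_t$. The quadratic terms telescope, so the contribution is at least $\tau\Phi(y)-2$. For $y=0$ this bound is trivial. Summing over $w$ completes the proof. ■

**Theorem 3.** For every market satisfying the assumptions of Section 2, we have $Q>0$ and

$$\boxed{\;\frac1{\sqrt{2Q}}\le\liminf_{h\to\infty}\frac{S_h}h\le\limsup_{h\to\infty}\frac{S_h}h\le\min\Big\{\kappa(\bar c),\frac1{\sqrt Q}\Big\}.\;}$$

Policy (6), which does not depend on $h$, achieves the lower bound. If all the $s_i$ are equal, then $S_h/h\to\kappa(\bar c)$.

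**Proof.** Theorem 1 gives $\limsup v_h\le2Q$, and Theorem 2 gives the last sentence. It remains to show that $v_*\ge\kappa(\bar c)^{-2}$ and $v_*\ge Q$. The first of these also implies $Q>0$.

Take a block strategy from Proposition 3. Define

$$\Pi_k=E(\cdot\,|\mathcal S_k,\dots,\mathcal S_n)-E(\cdot\,|\mathcal S_{k+1},\dots,\mathcal S_n),\qquad1\le k\le n.$$

These are mutually orthogonal projections with sum $I-E$. By independence, $\Pi_k$ annihilates every function of $\mathcal S_1,\dots,\mathcal S_{k-1}$.

*Changing the targets.* Let $m$ be a centered Gaussian vector, independent of the block model, whose covariance $\Gamma$ has constant diagonal. Define new positions

$$\tilde u_j(t)=\sum_{k<j}m_k\Pi_ku_j(t)+m_jE\big(u_j(t)\,|\,\mathcal S_j,\dots,\mathcal S_n\big).$$

Each conditional expectation here only integrates out earlier copies. So $\tilde u_j(t)$ depends only on $m$ and $\mathcal F_{j,t}$. The returns in copy $j$ can be taken inside these conditional expectations. Since $ED_j(t)=1$, the new gains are

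$$\tilde D_j(t)=m_j+\sum_{k=1}^nm_k\Pi_kD_j(t).$$

Let $\nabla$ be the $(n-1)\times n$ matrix of successive differences, and put $\xi(t)=\sum_km_k\Pi_k\nabla X(t)$. Then $\xi(t+1)=\xi(t)+\nabla(\tilde D(t)-m)$. By orthogonality,

$$E|\xi(t)|^2=\Gamma_{11}\sum_{j<n}Var\big(X_{j+1}(t)-X_j(t)\big)\le\Gamma_{11}(n-1)(v_*+\varepsilon).$$

Condition on the regimes in all copies, and reveal the noises copy by copy. The noises are independent of the regimes, so (2) shows that Proposition 5 applies with $c_j(t)=c_{\theta_j(t)}$. Average over the regimes and divide by $\tau$. Letting $\varepsilon\to0$ and $\tau\to\infty$ gives

$$(n-1)\Gamma_{11}v_*+n\bar c\ge\operatorname{tr}\Phi(\nabla\Gamma\nabla').\tag{16}$$

*Choosing the targets.* Let $\kappa=\kappa(\bar c)$, and put

$$b(\omega)=\kappa|\sin(\omega/2)|,\qquad\lambda(\omega)=\frac{b(\omega)}{\sqrt{1+b(\omega)^2}}.$$

Take $\Gamma$ to be the Toeplitz matrix with symbol $\kappa^2\lambda(\omega)$, so that $\Gamma_{11}=\kappa^2\langle\lambda\rangle$. Then $\nabla\Gamma\nabla'$ is Toeplitz with symbol

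$$4b^2\lambda=\frac{4\lambda^3}{1-\lambda^2}.$$

We use Szegő's limit theorem (Grenander and Szegő [1958]). For Toeplitz matrices with a continuous real symbol $g$, and continuous $\Phi$, it states that the average of $\Phi$ over the eigenvalues tends to $\langle\Phi(g)\rangle$.

Divide (16) by $n$ and let $n\to\infty$. Since $\operatorname{artanh}\lambda=\operatorname{arsinh}b$, equation (4) gives

$$\kappa^2\langle\lambda\rangle v_*+\bar c\ge\langle2\operatorname{arsinh}b\rangle+\langle\lambda\rangle=\bar c+\langle\lambda\rangle.$$

Hence $v_*\ge\kappa^{-2}$.

*The bound by $Q$.* Take $n=2$ and

$$Y_t=\Pi_2X_2(t)=\Pi_2\big(X_2(t)-X_1(t)\big).$$

Then $E(Y_t^2)\le v_*+\varepsilon$. Also $Y_{t+1}=Y_t-1+D_t$, where $D_t$ is the gain of the position $E(u_2(t)|\mathcal S_2)$ in copy $2$. Take expectations in (7) and sum over $t<\tau$. The two boundary terms are bounded independently of $\tau$, so $\tau(v_*+\varepsilon)\ge\tau Q-O(1)$. Therefore $v_*\ge Q$. ■

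If each cohort measures risk conditionally on its information at entry, the limit can be identified for every chain.

**Corollary 1.** Under the assumptions of Section 2, define $\tilde v_h$ as $v_h$, with $E\,Var(G_t|\mathcal F_t)$ in place of $Var(G_t)$. Then $\tilde v_h\to Q$, and policy (6) is asymptotically optimal. Moreover,

$$Q\ge\frac1{4\sinh^2(\bar c/2)},$$

with equality if all the $s_i$ are equal.

**Proof.** Under (6), $E\,Var(G_t|\mathcal F_t)\le E(Y_{t+h}^2)\to Q$. So $\tilde v_h\le Q$.

For the converse, repeat Proposition 3 with $n=2$. The bound on $E(D_t^2)$ is unchanged. In the definition of $X_1$, replace $V(t')$, where $t'=U+h+t$, by $E(V(t'+h)|\mathcal F_{t'})-h$. The first row is no longer a wealth process, but it is still a function of $\mathcal S_1$. The last step of Theorem 3 uses nothing else about it. Hence $\liminf\tilde v_h\ge Q$.

Next, condition on the regimes and apply Proposition 5 with $n=l=1$ and $\nabla=1$. Use the gains $mD_t$ of policy (6) and $\xi(t)=mY_t$, where $m$ is independent of the market and has variance $y$. Averaging and letting $\tau\to\infty$ gives $yQ+\bar c\ge\Phi(y)$. The choice $\lambda=\tanh(\bar c/2)$ gives the stated bound. For constant $\beta_i=\beta$, direct substitution gives $Q=(1-\beta)/\beta^2$, which is the case of equality. ■

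*Remark 1.* Aperiodicity cannot be dropped from Theorem 3. Let the market alternate deterministically between $c_1=c>0$ and $c_2=0$, so that $\bar c=c/2$. For even $h$, apply (12) with window $h/2$ on the favourable dates. The resulting Sharpe ratio, divided by $h$, is at least $\kappa(c)/2-o(1)$. This exceeds $\kappa(c/2)$, because $\kappa$ is strictly convex and vanishes at $0$.

*Remark 2.* For independent regimes, Theorem 2 gives the limit $\kappa\big(-\log(1-\sum_i\alpha_i\beta_i)\big)$. By Jensen's inequality, this is strictly less than $\kappa(\bar c)$ unless all the $s_i$ are equal.

## 5. CONCLUSION

In the unconstrained market of Section 2, the best Sharpe ratio that can be offered to every cohort grows linearly in the holding period. Its slope is at most $\kappa(\bar c)$, which is approximately $\frac\pi4\bar c$ for small $\bar c$. A constant Sharpe ratio attains this bound, so aperiodic regime switching cannot improve on it. The steady-state generalized mean-variance policy (6) is asymptotically within a factor $\sqrt2$ of optimal. It is asymptotically optimal when risk is measured conditionally at entry.

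For unconditional risk and chains that do not satisfy (8), we have not shown that $S_h/h$ converges. Portfolio constraints, and regimes correlated with the return noise, are not covered.
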